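\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algpseudocode,booktabs}
\usepackage[most]{tcolorbox}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{assump}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Fb}{\overline{F}}
\newcommand{\Lb}{\overline{L}}
\newcommand{\db}{\overline{\delta}}
\newcommand{\xb}{\overline{x}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Ot}{\widetilde{\mathcal{O}}}

\title{\Large\bf A Short Convergence Proof for Doubly Stochastic\\ Linearly Constrained Bilevel Optimization}
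\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider stochastic bilevel problems with a strongly convex lower-level objective and coupled linear inequality constraints. Khanduri, Tsaknakis, Zhang, Liu and Hong showed that their algorithm DS-BLO reaches an $(\epsilon,\db)$-Goldstein stationary point of a randomly perturbed implicit objective in $\Ot(\epsilon^{-4}\db^{-1})$ iterations. We give a short, self-contained proof of this theorem, for the same algorithm, parameters and assumptions. The step of DS-BLO is the gradient of a smooth function of the momentum. Adding this function to the objective gives an energy in whose increments the stochastic gradient cancels to first order. The required properties of the implicit objective follow from one linear-algebra inequality and a finite family of equality-constrained problems. The same proof gives the rate $\Ot(\epsilon^{-3}\db^{-1})$ when one step-size parameter is changed.
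\end{abstract}

\section{Introduction}

In a bilevel problem, an \emph{upper-level (UL)} objective is evaluated at the solution of a \emph{lower-level (LL)} problem. Such problems model hyperparameter tuning, meta-learning and adversarial training. We study the following formulation, introduced in \cite{dsblo}.

\begin{tcolorbox}[colframe=gray!25,colback=gray!10,coltitle=black,title={\bf The perturbed bilevel problem}]
\vspace{-4mm}
\begin{subequations}\label{eq:problem}
\begin{align}
&\min_{x\in\R^{d_u}}\ \Fb(x)\coloneqq\E_{q\sim\Q}[F_q(x)],\qquad F_q(x)\coloneqq f(x,y_q^*(x)),\\
&y_q^*(x)\coloneqq\argmin_{y\in\Y(x)}\ g(x,y)+q^\top y,\qquad \Y(x)\coloneqq\{y\in\R^{d_\ell}:Ay+Bx\le b\}.
\end{align}
\end{subequations}
\end{tcolorbox}

\noindent Here $f(x,y)=\E_\xi[\widetilde f(x,y;\xi)]$, and $\Q$ is a continuous distribution, meaning that it has a density on $\R^{d_\ell}$. The map $y_q^*$ can have kinks where the active constraints change. Averaging over $q$ restores differentiability, but supplies no Lipschitz bound on $\nabla\Fb$. The usual descent lemma is therefore unavailable.

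Linear perturbations of the LL objective were used for constrained bilevel problems in \cite{sigd}. Hessian-free methods for linear constraints appear in \cite{kornowski,phan}, and a barrier approach appears in \cite{hong}. Our subject is the main result of \cite{dsblo}, its Theorem~3.2, which gives the dimension-free rate $\Ot(\epsilon^{-4}\db^{-1})$ for DS-BLO on \eqref{eq:problem}.

The outer iteration of DS-BLO is the Stochastic INGD method of Zhang et al.\ \cite{zhang}, and its analysis in \cite{dsblo} follows \cite{zhang,tian}. That analysis expands the squared norm of the momentum and multiplies by a random step size. The resulting terms do not telescope, and a case analysis is needed to control the mismatch. A second approach to Goldstein stationarity is the online-to-nonconvex conversion \cite{cmo,zc,jiang,li}. It bounds the regret of an online learner and then converts regret into stationarity. For other update rules it attains the optimal single-level rate $\mathcal O(\epsilon^{-3}\db^{-1})$.

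\medskip\noindent{\bf Contributions of this work.} We prove the theorem directly; see Table~\ref{tab:compare}.

$\bullet$ We replace the momentum analysis by the sum of two one-step inequalities, which telescopes (Lemma~\ref{lem:energy}). No case distinction or regret bound is involved.

$\bullet$ We prove every property of $\Fb$ and of its gradient estimator that is needed. Apart from elementary inequalities, the tools are the KKT conditions, the implicit function theorem and basic measure theory. No estimate on the multipliers or their derivatives is required.

$\bullet$ The proof leaves one step-size ratio free. The value in \cite{dsblo} gives their theorem. A smaller value gives $\Ot(\epsilon^{-3}\db^{-1})$ iterations, with LL accuracy of order $\epsilon$ in place of $\epsilon^2$.

\begin{table}[t]
\centering\small
\caption{The ingredients of the two proofs.}\label{tab:compare}
\begin{tabular}{p{3.3cm}p{5.9cm}p{5.2cm}}
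\toprule
\bf Step & \bf In \cite{dsblo} & \bf Here\\
\midrule
Jacobian bounds & Lemmas A.1--A.4, through derivatives of the multipliers & Inequality \eqref{eq:linalg}, used twice\\
Regularity of $\Fb$ & Cited genericity, sensitivity and interchange theorems & Direct proof from system \eqref{eq:kkt}\\
Small momentum & Theorem A.8 and Lemma A.9 & The sum of \eqref{eq:potential} and \eqref{eq:kinetic}\\
Stationarity & Lemmas A.10, A.11 and a window of $K$ iterates & One variance bound and the same window\\
\bottomrule
\end{tabular}
\end{table}

\medskip\noindent{\bf Comparison with the closest arguments.} Lyapunov functions of the form ``objective plus kinetic energy'' come from Hamiltonian descent \cite{maddison}. They have been applied to sign-based and softly clipped momentum methods for smooth objectives in \cite{lion,williamson}. In the non-smooth setting, the closest work we know is that of Li and Tsuchiya \cite{li}, which builds on \cite{jiang}. They also write the step as the gradient of a smooth potential of the momentum, and their stability term is the second-order term in our \eqref{eq:kinetic}. They then pass through a discounted regret bound and a conversion lemma, for unbiased gradients and averaged iterates. Their regret bound requires the normalization profile $h$ to satisfy $\int_0^\infty(1-h)<\infty$, which fails for the profile $h(r)=r/(1+r)$ of DS-BLO. We combine the Hamiltonian energy with the random interpolation of \cite{zhang}, and need neither the regret bound nor the conversion.

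The facts behind Section~\ref{sec:smoothing} are classical. Generic strict complementarity goes back to \cite{spingarn}, and we use the dimension count of \cite{lu}. Obtaining Lipschitz continuity from finitely many equality-constrained problems is an idea found in \cite{hager}. We include the short proofs.

\section{Smoothing by a random linear term}\label{sec:smoothing}

Assumptions~\ref{a:basic}--\ref{a:noise} are those of \cite{dsblo}, with the same numbering. Norms are Euclidean for vectors and spectral for matrices.

\begin{assump}\label{a:basic}
The function $f$ is $C^1$ and $g$ is $C^2$. For every $x$, the function $g(x,\cdot)$ is $\mu_g$-strongly convex and $\Y(x)$ is compact.
\end{assump}

\begin{assump}\label{a:lip}
We have $\|\nabla f\|\le\Lb_f$ and $\|\nabla^2_{xy}g\|\le\Lb_{g_{xy}}$ everywhere. The maps $\nabla f$, $\nabla_yg$, $\nabla^2_{yy}g$, $\nabla^2_{xy}g$ are Lipschitz with constants $L_f$, $L_g$, $L_{g_{yy}}$, $L_{g_{xy}}$, respectively.
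\end{assump}

\begin{assump}\label{a:licq}
For every $x$, the LL constraints are strictly feasible. For every $x$ and every value $q$ of the perturbation, the rows of $A$ that are active at $y_q^*(x)$ are linearly independent.
\end{assump}

\subsection{Stationarity for problem \eqref{eq:problem}}

\begin{defn}[\cite{clarke,goldstein}]\label{def:gold}
Let $\ell$ be Lipschitz. Its Clarke subdifferential $\partial\ell(x)$ is the convex hull of all limits of $\nabla\ell(x_n)$ along points of differentiability $x_n\to x$. Its Goldstein subdifferential $\partial_{\db}\ell(x)$ is the convex hull of $\bigcup_{\|z-x\|\le\db}\partial\ell(z)$. We call $x$ an \emph{$(\epsilon,\db)$-Goldstein stationary point} if $\dist(0,\partial_{\db}\ell(x))\le\epsilon$.
\end{defn}

In particular, every convex combination of gradients taken within distance $\db$ of $x$ belongs to $\partial_{\db}\ell(x)$.

\subsection{Differentiability of \eqref{eq:problem}}

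Let $\mathcal S$ be the finite family of index sets that occur as the active set of some $y_q^*(x)$. For $S\in\mathcal S$, write $A_S,B_S,b_S$ for the corresponding rows; terms containing them are omitted if $S=\emptyset$. At any point $(x,y)$, put $H=\nabla^2_{yy}g(x,y)$ and $M=\nabla^2_{xy}g(x,y)\in\R^{d_\ell\times d_u}$. Since $H\succ0$ and $A_S$ has full row rank, the linear system
\begin{equation}\label{eq:J}
HJ+A_S^\top\Lambda=-M,\qquad A_SJ=-B_S
\end{equation}
is nonsingular. Its solution is
\[
J=-H^{-1}(M+A_S^\top\Lambda),\qquad \Lambda=-(A_SH^{-1}A_S^\top)^{-1}(A_SH^{-1}M-B_S),
\]
which is the Jacobian formula of \cite{dsblo}. Denote this $J$ by $J_S(x,y)$, and define
\[
D_S(x,y)\coloneqq\nabla_xf(x,y)+J_S(x,y)^\top\nabla_yf(x,y).
\]
With $A_S^\dagger$ the pseudoinverse, set
\begin{align*}
\Lb_y&\coloneqq\big(\Lb_{g_{xy}}+L_g\max_{S\in\mathcal S}\|A_S^\dagger B_S\|\big)/\mu_g,
& L_y&\coloneqq(L_{g_{yy}}\Lb_y+L_{g_{xy}})/\mu_g,\\
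\Lb_F&\coloneqq(1+\Lb_y)\Lb_f,
& L_F&\coloneqq(1+\Lb_y)L_f+L_y\Lb_f.
\end{align*}

\begin{lem}[\bf Bounds for a fixed active set]\label{lem:J}
Under Assumptions~\ref{a:basic}--\ref{a:licq}, for all $S\in\mathcal S$ and all $x,y,y'$,
\[
\|J_S(x,y)\|\le\Lb_y,\qquad\|D_S(x,y)\|\le\Lb_F,\qquad\|D_S(x,y)-D_S(x,y')\|\le L_F\|y-y'\|.
\]
\end{lem}

Larger values of $\Lb_y$ and $L_y$, such as those derived in \cite{dsblo}, may be used throughout.

\begin{prop}\label{prop:diff}
Under Assumptions~\ref{a:basic}--\ref{a:licq}, the function $\Fb$ is $\Lb_F$-Lipschitz and everywhere differentiable. Moreover, $\nabla\Fb(x)=\E_q[D_S(x,y_q^*(x))]$, where $S=S(x,q)$ is the active set at $y_q^*(x)$.
\end{prop}

Both statements are proved in Appendix~\ref{app:two}.

\subsection{Approximate implicit gradients and their properties}

The algorithm sees only an approximate LL solution and a sample of the UL gradient.

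\begin{assump}\label{a:approx}
The LL solver returns a feasible point $\widehat y=\widehat y_q(x)$ that has the same active set $S$ as $y_q^*(x)$ and satisfies $\|\widehat y-y_q^*(x)\|\le\delta$.
\end{assump}

\begin{assump}\label{a:noise}
At every point, $\E_\xi[\nabla\widetilde f]=\nabla f$ and $\E_\xi\|\nabla\widetilde f-\nabla f\|^2\le\sigma_f^2$.
\end{assump}

For independent $q$ and $\xi$, the gradient estimator is
\begin{equation}\label{eq:estimator}
\widehat\nabla F_q(x;\xi)\coloneqq\nabla_x\widetilde f(x,\widehat y;\xi)+J_S(x,\widehat y)^\top\nabla_y\widetilde f(x,\widehat y;\xi).
\end{equation}
This is Option~II of \cite{dsblo}. Option~I is the special case $\widetilde f=f$, $\sigma_f=0$, so we treat both at once. Following \cite{dsblo}, put\footnote{Lemma~2.6 of \cite{dsblo} prints $\Lb_y$ in place of $\Lb_y^2$ in $\delta_v^2$. The computation in its proof gives the square.}
\[
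\delta_y\coloneqq L_F\delta,\qquad\delta_v^2\coloneqq4\Lb_F^2+2(1+\Lb_y^2)\sigma_f^2,\qquad G\coloneqq\delta_v+2\Lb_F,\qquad V\coloneqq\delta_v^2+2\Lb_F^2.
\]
By Cauchy--Schwarz, $G^2\le3V$.

\begin{lem}[\bf Bias and second moment]\label{lem:oracle}
Under Assumptions~\ref{a:basic}--\ref{a:noise}, for every $x$,
\[
\big\|\E_{q,\xi}[\widehat\nabla F_q(x;\xi)]-\nabla\Fb(x)\big\|\le\delta_y,\qquad\E_{q,\xi}\|\widehat\nabla F_q(x;\xi)\|^2\le V.
\]
\end{lem}

\begin{proof}
The mean of \eqref{eq:estimator} over $\xi$ is $D_S(x,\widehat y)$, which is within $L_F\delta$ of $D_S(x,y_q^*(x))$ by Lemma~\ref{lem:J}. Average over $q$ and apply Proposition~\ref{prop:diff}. For the second bound, \eqref{eq:estimator} equals $[\,I\ \ J_S^\top\,]\nabla\widetilde f$, so its second moment is at most $(1+\Lb_y^2)(\Lb_f^2+\sigma_f^2)\le V$.
\end{proof}

\section{The doubly stochastic algorithm (DS-BLO)}\label{sec:algorithm}

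Fix $\db>0$ and $0<\epsilon\le G$. The upper bound costs nothing, since every point is stationary when $\epsilon\ge\Lb_F$. Given a number $c\ge\epsilon$, choose the parameters and the LL accuracy as follows:
\begin{equation}\label{eq:params}
\alpha=1-\beta=\frac{\epsilon^2}{960V},\quad K=\Big\lceil\frac{\ln(32G/\epsilon)}{\ln(1/\beta)}\Big\rceil,\quad\gamma_1=\frac K{\db},\quad\gamma_2=c\gamma_1,\quad\delta_y\le\frac{\epsilon^2}{320c}.
\end{equation}
For $c=4G$, these are the parameters of \cite{dsblo}, with $K$ rounded to an integer. As in \cite{zhang}, we set $x_s=x_1$ for $s\le0$.

\begin{algorithm}[ht]
\caption{DS-BLO \cite{dsblo}}\label{alg}
\begin{algorithmic}[1]
\State Given $x_1$, set $\xb_1=x_1$, draw $q_1,\xi_1$, and set $m_1=g_1=\widehat\nabla F_{q_1}(\xb_1;\xi_1)$.
\For{$t=1,\dots,T$}
\State $x_{t+1}=x_t-m_t/(\gamma_1\|m_t\|+\gamma_2)$.
\State Draw $\xb_{t+1}$ uniformly from the segment $[x_t,x_{t+1}]$.
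\State Draw fresh $q_{t+1},\xi_{t+1}$ and set $g_{t+1}=\widehat\nabla F_{q_{t+1}}(\xb_{t+1};\xi_{t+1})$.
\State $m_{t+1}=\beta m_t+\alpha g_{t+1}$.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Convergence guarantees}

Let $\Delta\coloneqq\Fb(x_1)-\inf\Fb$ be finite, and let $\mathcal F_t$ be the history up to and including $\xb_t$. By Lemma~\ref{lem:oracle}, we can split $g_t$ into gradient, bias and noise:
\begin{equation}\label{eq:split}
g_t=\nabla\Fb(\xb_t)+e_t+\zeta_t,\qquad\|e_t\|\le\delta_y,\quad\E[\zeta_t\mid\mathcal F_t]=0,\quad\E\|\zeta_t\|^2\le\E\|g_t\|^2\le V.
\end{equation}
The momentum is a convex combination of these vectors:
\begin{equation}\label{eq:weights}
m_t=\sum_{i=1}^tw_{t,i}\,g_i,\qquad w_{t,1}=\beta^{t-1},\quad w_{t,i}=\alpha\beta^{t-i}\quad(i\ge2).
\end{equation}
The main observation is that Step~3 reads $x_{t+1}=x_t-\nabla\phi(m_t)/\gamma_1$, where
\[
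\phi(m)\coloneqq\int_0^{\|m\|}\frac r{r+c}\,dr.
\]
Consider the energy
\[
\mathcal E_t\coloneqq\gamma_1\big(\Fb(x_t)-\inf\Fb\big)+\phi(m_t)/\alpha.
\]
The expected increments of its two terms contain $\E\langle g_{t+1},\nabla\phi(m_t)\rangle$ with opposite signs. Adding them gives the following lemma; the details are in Appendix~\ref{app:three}.

\begin{lem}[\bf Energy inequality]\label{lem:energy}
Let $\psi(r)\coloneqq r^2/(r+c)$. Under Assumptions~\ref{a:basic}--\ref{a:noise}, for every $T\ge1$,
\[
\frac1T\sum_{t=1}^T\E\,\psi(\|m_t\|)\le\frac{\gamma_1\Delta+\sqrt V/\alpha}T+\delta_y+\frac{2\alpha V}c.
\]
\end{lem}

\begin{theorem}[Convergence of DS-BLO]\label{thm:main}
Under Assumptions~\ref{a:basic}--\ref{a:noise}, Algorithm~\ref{alg} with parameters \eqref{eq:params} and either option satisfies
\begin{equation}\label{eq:main}
\frac1T\sum_{t=1}^T\E\big[\dist\big(0,\partial_{\db}\Fb(x_{t-K})\big)\big]\le\epsilon
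\qquad\text{for all}\quad T\ge T_0\coloneqq\frac{25c}{\epsilon^2}\Big(\frac{K\Delta}{\db}+\frac{\sqrt V}\alpha\Big).
\end{equation}
In particular, for the choice $c=4G$ of \cite{dsblo},
\begin{equation}\label{eq:rate}
T_0=\mathcal O\Big(\frac{GK\Delta}{\db\,\epsilon^2}+\frac{V^2}{\epsilon^4}\Big)=\Ot(\epsilon^{-4}\db^{-1}).
\end{equation}
\end{theorem}

\begin{proof}
The function $\psi(r)=r-c+c^2/(r+c)$ is convex and strictly increasing on $[0,\infty)$. Jensen's inequality, Lemma~\ref{lem:energy} and $c\ge\epsilon$ give
\[
\psi\Big(\frac1T\sum_{t=1}^T\E\|m_t\|\Big)\le\frac{\epsilon^2}c\Big(\frac1{25}+\frac1{320}+\frac1{480}\Big)\le\frac{\epsilon^2}{20c}\le\psi\Big(\frac\epsilon4\Big).
\]
Hence $\frac1T\sum_t\E\|m_t\|\le\epsilon/4$.

Next, let $h_t\coloneqq\sum_iw_{t,i}\nabla\Fb(\xb_i)$. We use the window of \cite{zhang}. Each step has length at most $1/\gamma_1=\db/K$, so the points $\xb_i$ with $t-K<i\le t$ lie within $\db$ of $x_{t-K}$. The other indices have total weight at most $\beta^K$. Dropping them and renormalizing produces an element of $\partial_{\db}\Fb(x_{t-K})$ within $2\Lb_F\beta^K\le\epsilon/32$ of $h_t$. By \eqref{eq:split} and \eqref{eq:weights},
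\[
\dist\big(0,\partial_{\db}\Fb(x_{t-K})\big)\le\|h_t\|+\frac\epsilon{32}\le\|m_t\|+\Big\|\sum_iw_{t,i}\zeta_i\Big\|+\delta_y+\frac\epsilon{32}.
\]
The $\zeta_i$ are martingale differences, hence orthogonal in $L^2$. Since $w_{t,i}\le\alpha$ for $i\ge2$,
\begin{equation}\label{eq:noise}
\E\Big\|\sum_iw_{t,i}\zeta_i\Big\|\le\Big(V\sum_iw_{t,i}^2\Big)^{1/2}\le\beta^{t-1}\sqrt V+\sqrt{\alpha V}.
\end{equation}
Averaging over $t$ bounds the left side of \eqref{eq:main} by
\[
\frac\epsilon4+\frac{\sqrt V}{\alpha T}+\sqrt{\alpha V}+\delta_y+\frac\epsilon{32}
\le\epsilon\Big(\frac14+\frac1{25}+\frac1{30}+\frac1{320}+\frac1{32}\Big)<\epsilon.
\]
Finally, \eqref{eq:rate} follows from $G^2\le3V$ and $K\le1+960V\epsilon^{-2}\ln(32G/\epsilon)$.
\end{proof}

We close with three remarks, none of which is needed for the proof.

\begin{rem}[The form of the bound]
Theorem~3.2 of \cite{dsblo} displays the iteration count as $\Ot(\db^{-1}\epsilon^{-4}\max\{G\Delta,V^2\})$. Its proof writes $K=\Ot(\epsilon^{-2})$, absorbing the factor $V$, and treats $\db$ as bounded. Under these conventions, \eqref{eq:rate} gives that same expression.

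The term $25\gamma_2\Delta/\epsilon^2$ of $T_0$, which carries the absorbed factor, is sharp up to an absolute constant. Take $d_u=1$ and $f(x,y)=\ell(x)$, where $\ell$ is smooth, $0\le\ell'\le2\epsilon$, $\ell'=0$ on $(-\infty,-1]$ and $\ell'=2\epsilon$ on $[0,\infty)$. Under Option~I, each step has length at most $2\epsilon/\gamma_2$, while the distance in \eqref{eq:main} equals $2\epsilon$ at every $x>\db$. So at least $\gamma_2(x_1-\db)/(2\epsilon)$ iterations are necessary. This is asymptotic to $\gamma_2\Delta/(4\epsilon^2)$ as $x_1\to\infty$.
\end{rem}

\begin{rem}[The noise term]
Lemma~A.10 of \cite{dsblo} removes the noise by averaging over the last $K$ perturbations while keeping the points $\xb_i$ fixed. Later points depend on earlier perturbations, so that step needs a further argument. Inequality \eqref{eq:noise} accounts for this dependence.
\end{rem}

\begin{rem}[A faster rate]
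For $c=\epsilon$, Theorem~\ref{thm:main} requires only $\delta_y\le\epsilon/320$ and gives
\[
T_0=\mathcal O\Big(\frac{V\Delta}{\db\,\epsilon^3}\ln\frac{32G}\epsilon+\frac{V^{3/2}}{\epsilon^3}\Big).
\]
Thus, for $\db\le1$, lowering $\gamma_2$ brings DS-BLO within a logarithm of the single-level rate of \cite{cmo}.
\end{rem}

\section{Conclusion}

The convergence of DS-BLO follows from one energy inequality, once its step is written as the gradient of a function of the momentum. The bilevel structure enters only through the regularity of $\Fb$ and the two estimates of Lemma~\ref{lem:oracle}. Like the theorem it reproves, our result concerns the perturbed objective. We have not revisited the separate Proposition~3.3 of \cite{dsblo}, which addresses the unperturbed objective under additional assumptions.

\appendix
\section{Appendix}

\subsection{Proofs of Section~\ref{sec:smoothing}}\label{app:two}

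\begin{proof}[Proof of Lemma~\ref{lem:J}]
Let $P=A_S^\dagger A_S$ be the orthogonal projector onto the range of $A_S^\top$. If $Hv+r$ lies in this range, then it is orthogonal to $v-Pv$, and so
\begin{equation}\label{eq:linalg}
\mu_g\|v\|^2\le\langle v,Hv\rangle=\langle Pv,Hv\rangle-\langle v-Pv,r\rangle\le\big(L_g\|Pv\|+\|r\|\big)\|v\|.
\end{equation}
Let $u$ be a unit vector. By \eqref{eq:J}, we may take $v=Ju$ and $r=Mu$, with $Pv=-A_S^\dagger B_Su$. This gives $\|J\|\le\Lb_y$.

Now let primes denote values at $(x,y')$. Subtracting the two copies of \eqref{eq:J}, we may take $v=(J-J')u$ and $r=(H-H')J'u+(M-M')u$, with $Pv=0$. This gives $\|J-J'\|\le L_y\|y-y'\|$. The two bounds on $D_S=\nabla_xf+J^\top\nabla_yf$ follow by the triangle inequality.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:diff}]
For $S\in\mathcal S$ and any $(x,q)$, consider the system
\begin{equation}\label{eq:kkt}
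\nabla_yg(x,y)+q+A_S^\top\lambda=0,\qquad A_Sy+B_Sx=b_S.
\end{equation}
It is the optimality system of a strongly convex problem with independent equality constraints, so it has a unique solution $(y_S,\lambda_S)(x,q)$. Its derivative in $(y,\lambda)$ is the nonsingular matrix of \eqref{eq:J}. By the implicit function theorem, the solution is $C^1$, and the Jacobian of $y_S$ in $x$ is $J_S(x,y_S)$. Hence $x\mapsto f(x,y_S(x,q))$ has gradient $D_S(x,y_S)$ and is $\Lb_F$-Lipschitz.

Define the closed set
\[
Z_S\coloneqq\{(x,q):y_S(x,q)\in\Y(x),\ \lambda_S(x,q)\ge0\}.
\]
The KKT conditions are sufficient for LL optimality, so $y_q^*(x)=y_S(x,q)$ on $Z_S$. They are also necessary, so $(x,q)\in Z_{S(x,q)}$. In particular, $y_q^*(x)$ and its active set are measurable in $(x,q)$.

\emph{Lipschitz continuity.} Fix $q$ and $x$. There are finitely many sets $Z_S$, and they are closed. Thus, for $x'$ near $x$, each $Z_S$ that contains $(x',q)$ also contains $(x,q)$, which gives
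\[
|F_q(x')-F_q(x)|\le\Lb_F\|x'-x\|.
\]
This local bound holds around every point, and it extends to arbitrary $x'$. Indeed, by continuity there is a last point $z$ of $[x,x']$ with $|F_q(z)-F_q(x)|\le\Lb_F\|z-x\|$, and the local bound at $z$ forces $z=x'$. Since $\Y(x)$ is compact, $\Fb$ is finite, and averaging shows that it is $\Lb_F$-Lipschitz.

\emph{Differentiability.} Fix $x$. Suppose that entry $j$ of $\lambda_S(x,q)$ vanishes. Then $q$ lies in the image of the affine space
\[
\{(y,\lambda):A_Sy+B_Sx=b_S,\ \lambda_j=0\}
\]
under the $C^1$ map $(y,\lambda)\mapsto-\nabla_yg(x,y)-A_S^\top\lambda$. This space has dimension $(d_\ell-|S|)+(|S|-1)=d_\ell-1$, so its image is Lebesgue null. There are finitely many pairs $(S,j)$. Therefore, for $\Q$-almost every $q$, the active set $S=S(x,q)$ has $\lambda_S(x,q)>0$.

The constraints outside this $S$ hold strictly, so by continuity $(x',q)\in Z_S$ for all $x'$ near $x$. Hence $F_q$ is differentiable at $x$, with gradient $D_S(x,y_q^*(x))$. The quotient
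\[
\frac{|F_q(x+v)-F_q(x)-\langle\nabla F_q(x),v\rangle|}{\|v\|}
\]
is at most $2\Lb_F$ and tends to zero almost surely as $v\to0$. Dominated convergence shows that $\Fb$ is differentiable at $x$, with the stated gradient.
\end{proof}

\subsection{Proofs of Section~\ref{sec:algorithm}}\label{app:three}

\begin{proof}[Proof of Lemma~\ref{lem:energy}]
We have $0\le\phi(m)\le\|m\|$ and $\nabla\phi(m)=m/(\|m\|+c)$. The Hessian of $\phi$ has eigenvalue $c/(\|m\|+c)^2$ along $m$ and $1/(\|m\|+c)$ on its orthogonal complement, so $\nabla^2\phi\preceq I/c$. Put $u_t\coloneqq\nabla\phi(m_t)$. Then
\[
\|u_t\|\le1,\qquad x_{t+1}-x_t=-u_t/\gamma_1,\qquad\langle m_t,u_t\rangle=\psi(\|m_t\|).
\]

Since $\Fb$ is Lipschitz and differentiable, the fundamental theorem of calculus applies on $[x_t,x_{t+1}]$. The point $\xb_{t+1}$ is uniform on this segment, and $u_t$ is $\mathcal F_{t+1}$-measurable. Thus \eqref{eq:split} gives
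\begin{equation}\label{eq:potential}
\gamma_1\E\big[\Fb(x_{t+1})-\Fb(x_t)\big]=-\E\langle\nabla\Fb(\xb_{t+1}),u_t\rangle\le-\E\langle g_{t+1},u_t\rangle+\delta_y.
\end{equation}

By \eqref{eq:weights} and convexity, $\E\|m_t\|^2\le V$, so $\E\|g_{t+1}-m_t\|^2\le4V$. Taylor's inequality for $\phi$, with $m_{t+1}-m_t=\alpha(g_{t+1}-m_t)$, gives
\begin{equation}\label{eq:kinetic}
\frac1\alpha\E\big[\phi(m_{t+1})-\phi(m_t)\big]\le\E\langle g_{t+1},u_t\rangle-\E\,\psi(\|m_t\|)+\frac{2\alpha V}c.
\end{equation}

Adding \eqref{eq:potential} and \eqref{eq:kinetic}, we obtain
\[
\E\,\psi(\|m_t\|)\le\E[\mathcal E_t-\mathcal E_{t+1}]+\delta_y+\frac{2\alpha V}c.
\]
Average over $t=1,\dots,T$, and use $\mathcal E_{T+1}\ge0$ and $\E[\mathcal E_1]\le\gamma_1\Delta+\sqrt V/\alpha$.
\end{proof}

\end{document}
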